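# On which covariates can be confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** VanderWeele and Shpitser call a pre-exposure covariate a confounder if it belongs to a minimally sufficient adjustment set. We determine how far a causal diagram restricts such sets when the exposure is binary and the ranges of the other variables are unrestricted. A set is minimally sufficient in some model if and only if no proper subset blocks all backdoor paths and each member is d-connected, given the others, to both the exposure and the counterfactual outcome. Bivariate normal covariates attain every such set. The same criterion holds for approximate sufficiency, and is then attained on open sets of parameters. A noisy proxy lying on no backdoor path can be a confounder, even in a faithful distribution.

We then allow the diagram to grow. If sufficiency is judged by the backdoor criterion, a covariate is a confounder on some refinement of the diagram exactly when it lies on a path from exposure to outcome in the ancestral moral graph. If it is judged by counterfactual independence, then in any strictly positive finite model with confounding, any nonconstant covariate can be made a confounder by adding at most one binary variable, without changing any interventional distribution of the original variables.

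## 1. Introduction

After comparing six candidates, VanderWeele and Shpitser (2013) recommended defining a confounder as a member of some minimally sufficient adjustment set. In their Propositions 4 and 7 they argue that such a variable must be an ancestor of the exposure or the outcome and must lie on a backdoor path. In their Section 6 they observe that a confounder remains one when variables are added to the diagram.

Two questions remain. First, the graphical arguments identify sufficient sets with sets that block all backdoor paths. This is correct if sufficiency is required in every model on the diagram [Shpitser, VanderWeele and Robins (2010)], or if the counterfactual distribution is faithful. The definition, however, refers to independence in the distribution at hand, and this can hold incidentally [Pearl (2009), Chapter 6]. Which sets can then be minimally sufficient? Second, adding variables removes no confounders, but which of the original variables can it turn into confounders?

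Earlier work bears mainly on the first question. Minimal backdoor sets are well understood [Tian, Paz and Pearl (1998), van der Zander, Liśkiewicz and Textor (2019)]. Robins (1997) and de Luna, Waernbaum and Richardson (2011) gave rules for deleting variables from a sufficient set. Guo, Lundborg and Zhao (2022) proved that repeated deletion ends in a minimally sufficient set under counterfactual faithfulness. Pearl and Paz (2010) characterized the pairs of sets whose adjusted estimands agree in every model. Closest to our setting, Drton et al. (2024) studied the exact and approximate consequences of adding one conditional independence to a normal graphical model with scalar nodes. As we will see, scalar normal models exclude sets that the diagram itself allows.

In this paper we answer both questions. Proposition 3 characterizes the sets that can be minimally sufficient on any given diagram, with no parametric or faithfulness assumption. Proposition 4 shows that the deletion rules, together with the backdoor criterion, are complete for subsets of a sufficient set. Both rest on Proposition 2, which describes all families of sufficient sets that occur in multivariate normal models with a probit exposure. Propositions 6 and 7 treat expanded diagrams.

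## 2. Notation and framework

The diagram $G$ is a directed acyclic graph on a binary exposure $A$, an outcome $Y$ and a finite set $V$ of pre-exposure covariates, measured or not. The outcome has no children, and the only possible child of $A$ is $Y$. Any mediators are taken to have been substituted into the equation for $Y$. A *model* on $G$ is a system of structural equations with independent errors [Pearl (1995)]. Covariates and outcome may take values in any standard Borel spaces.

A set $S\subseteq V$ is *sufficient* if $Y_a\perp\!\!\!\perp A\mid S$ for $a=0,1$. It is *minimally sufficient* if, in addition, no proper subset is sufficient. A *confounder* is a member of a minimally sufficient set.

More generally, for $\varepsilon\ge0$, call $S$ *$\varepsilon$-sufficient* if the conditional mutual information $I(Y_a;A\mid S)$ is at most $\varepsilon$ for $a=0,1$. Minimal $\varepsilon$-sufficiency is defined in the same way. The case $\varepsilon=0$ is ordinary sufficiency.

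Let $H$ be $G$ without the edge $A\to Y$. The distribution of $(V,A,Y_a)$ is Markov with respect to $H$, with $Y_a$ in place of $Y$. A *backdoor set* is a subset of $V$ that d-separates $A$ and $Y$ in $H$. Backdoor sets are sufficient in every model.

A *walk* is a sequence of successively adjacent nodes of $H$, with repetitions allowed. It is *open given $S$* if each interior occurrence of a node is a collider exactly when that node belongs to $S$. No condition is placed on the endpoints. We write $\mathcal O(S)$ for the set of walks from $A$ to $Y$ that are open given $S$.

Let $\mathcal A$ consist of $A$, $Y$ and their ancestors. The *family* of a node is the node together with its parents in $H$. The *ancestral moral graph* $M$ is the undirected graph on $\mathcal A$ in which two nodes are adjacent if both lie in the family of some node of $\mathcal A$.

We use two standard facts.

**(F1)** Two nodes outside $S$ are d-connected given $S$ if and only if a walk between them is open given $S$ [Shachter (1998)]. Thus $S$ is a backdoor set if and only if $\mathcal O(S)=\varnothing$.

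**(F2)** If $S$ is a backdoor set, so is $S\cap\mathcal A$. A subset of $V\cap\mathcal A$ is a backdoor set if and only if it separates $A$ from $Y$ in $M$ [Lauritzen et al. (1990), Tian, Paz and Pearl (1998)]. The minimal backdoor sets are therefore the minimal separators of $A$ and $Y$ in $M$.

## 3. Irreducible adjustment sets

We begin with a graphical form of the deletion rules cited above.

**Definition 1.** A covariate $C\in S$ is *removable* from $S$ if, in $H$, the set $S\setminus\{C\}$ d-separates $C$ from $A$ or d-separates $C$ from $Y$. A set with no removable member is *irreducible*.

By (F1), and by stopping a walk at its first visit to $C$, a member $C$ is not removable exactly when it can be reached from both $A$ and $Y$ by walks open given $S$.

**Proposition 1.**

(a) *If $C$ is removable from $S$ and $T=S\setminus\{C\}$, then $\mathcal O(T)=\mathcal O(S)$, and in every model $I(Y_a;A\mid T)\le I(Y_a;A\mid S)$.*

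(b) *If $T\subsetneq S$ and $\mathcal O(T)=\mathcal O(S)$, then some member of $S\setminus T$ is removable from $S$.*

*Proof.* (a) Suppose a walk in $\mathcal O(S)\cup\mathcal O(T)$ visited $C$. Its parts before the first visit and after the last would be open given $S$, so $C$ would not be removable. Hence no such walk visits $C$, and $\mathcal O(T)=\mathcal O(S)$.

If $A\perp\!\!\!\perp C\mid T$, the chain rule gives
$$I(A;Y_a\mid T)\le I(A;Y_a,C\mid T)=I(A;Y_a\mid S).$$
If instead $Y_a\perp\!\!\!\perp C\mid T$, interchange $A$ and $Y_a$.

(b) Put $D=S\setminus T$ and suppose that no member of $D$ is removable. A walk from $A$ to $Y$ that visits $D$ cannot be open given both $S$ and $T$. It therefore suffices to find such a walk that is open given one of them.

Suppose some $C\in D$ is reached from both $A$ and $Y$ by walks that are open given $S$ and end with an arrow into $C$. Joining them gives the required walk in $\mathcal O(S)$.

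Otherwise, each $C\in D$ starts a walk to $A$ or $Y$ that is open given $S$ and begins with an arrow out of $C$. This walk follows the arrows until it ends or meets a collider, which lies in $S$. So every member of $D$ has a proper descendant in $S\cup\{A,Y\}$. By acyclicity, it has one in $T\cup\{A,Y\}$.

Fix $C\in D$ and join, at $C$, walks from $A$ and from $Y$ that are open given $S$. On the resulting walk every collider is in $S$ and no noncollider is in $T$. Call an occurrence of a member of $D$ as a collider a *defect*. We remove the defects in three steps.

1. At each defect with a descendant in $T$, insert a trip down a shortest directed path to $T$ and back. Every remaining defect has a directed path to $A$ or $Y$ that avoids $T$.
2. If some remaining defect has such a path to $Y$, cut the walk at the first of these and continue along that path.
3. If defects still remain, the last one has such a path to $A$. Replace the part of the walk before it by the reverse of that path.

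The final walk is in $\mathcal O(T)$. It visits $D$ at the most recent cut, or at $C$ if no cut was made. ∎

Part (a) shows that a minimally sufficient set must be irreducible. Part (b) says that shrinking an irreducible set always changes its open walks. For backdoor sets, this is essentially the graphical step in Theorem 2 of Guo, Lundborg and Zhao (2022). We need it also for sets that leave backdoor paths open.

## 4. Sufficient sets in normal models

We next show that differences between open walks can be turned into differences in sufficiency. A *normal model* is given by equations
$$X_v=\sum_{u\to v\text{ in }H}B_{vu}X_u+\epsilon_v,\qquad v\in V\cup\{A,Y\},$$
where the $\epsilon_v$ are independent standard normal vectors and $X_A$, $X_Y$ are scalars. The covariate $v$ is the vector $X_v$, and
$$A=1(X_A>0),\qquad Y=\tau A+X_Y,$$
with $\tau=0$ if $G$ has no edge $A\to Y$. Put
$$\sigma_T(B)=\operatorname{Cov}(X_A,X_Y\mid X_T).$$
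This is a rational function of the coefficients, defined everywhere, and it is linear in the coefficients of the edges into $Y$.

Given $X_T$, the pair $(X_A,X_Y)$ is nonsingular normal. Its components are independent if $\sigma_T=0$, and otherwise $\operatorname{pr}(A=1\mid X_T,X_Y)$ is strictly monotone in $X_Y$. Hence $T$ is sufficient if and only if $\sigma_T=0$.

**Proposition 2.** *Fix any diagram.*

(a) *A collection $\mathcal F$ of subsets of $V$ is the collection of sufficient sets of some normal model if and only if there are real weights $w_\pi$ on the walks from $A$ to $Y$, finitely many of them nonzero, such that*
$$\mathcal F=\Big\{T:\sum_{\pi\in\mathcal O(T)}w_\pi=0\Big\}.$$

(b) *For every $S\subseteq V$ there is a normal model with bivariate covariates in which $T$ is sufficient if and only if $\mathcal O(T)=\varnothing$ or $\mathcal O(T)=\mathcal O(S)$.*

*Proof.* We first expand $\sigma_T$ over walks. Regard $B$ as a block matrix, and let $N$ be the set of nodes outside $T$, including $A$ and $Y$. The density of $X$ is proportional to $\exp\{-|(I-B)x|^2/2\}$. The conditional precision matrix of $X_N$ is therefore $\Gamma^{-1}+K$, where
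$$\Gamma=(I-B_{NN})^{-1}(I-B_{NN})^{-\top},\qquad K=B_{TN}^\top B_{TN}.$$
For small $B$, the conditional covariance matrix is
$$\Gamma-\Gamma K\Gamma+\Gamma K\Gamma K\Gamma-\cdots .$$

For a walk $\pi$, let $B^\pi$ be the ordered product with a factor $B_{vu}$ for each step from $v$ to a parent $u$, and a factor $B_{vu}^\top$ for each step from $u$ to a child $v$. The blocks of $\Gamma$ sum these products over collider-free walks within $N$. The blocks of $K$ sum them over walks $u\to t\leftarrow u'$ with $t\in T$. An open walk splits uniquely at its colliders into such pieces. Thus, for small $B$,
$$\sigma_T(B)=\sum_{\pi\in\mathcal O(T)}(-1)^{c(\pi)}B^\pi, \tag{1}$$
where $c(\pi)$ counts collider occurrences. The series converges absolutely for small $B$, since the number of walks grows at most exponentially with length.

When all covariates are scalar, $B^\pi$ is a monomial recording how often each edge is used. Suppose $\pi$ is open given some set. Each covariate it visits is then always a collider or never one, and it is a collider exactly when no edge out of it is used. The number $c(\pi)$ is half the number of uses of edges into these colliders. So the monomial determines both the sign in (1) and the sets given which the walk is open.

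Write $\chi_\pi(T)=1\{\pi\in\mathcal O(T)\}$. We have shown that the coefficient of $B^\pi$ in $\sigma_T$ is $n_\pi\chi_\pi(T)$, where $n_\pi$ is a nonzero integer that does not depend on $T$. Consequently, for any constants $k_T$,
$$\sum_Tk_T\sigma_T=0\text{ in all scalar models}\quad\Longrightarrow\quad\sum_Tk_T\chi_\pi(T)=0\text{ for all }\pi. \tag{2}$$

(a) Let $L$ be the span of the vectors $\chi_\pi$. Let $L'$ be the set of vectors $(\sigma_T)_{T\subseteq V}$ arising from normal models. It suffices to prove $L'=L$.

By (1), any linear relation satisfied by all the $\chi_\pi$ is satisfied by $(\sigma_T(B))_T$ for small $B$, and hence by rationality for all $B$. So $L'\subseteq L$.

Rescaling the coefficients into $Y$ rescales the vector $(\sigma_T)_T$. Two models can also be *juxtaposed*: generate their covariates independently, concatenate the two versions of each covariate, and add the linear predictors for $X_A$ and for $X_Y$. This adds their vectors. Hence $L'$ is a linear space. By (2), every vector orthogonal to $L'$ is orthogonal to $L$. Thus $L'=L$.

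(b) We juxtapose two scalar models with coefficients $b$ and $b'$. By (2), $\sigma_T$ is a nonzero rational function whenever $\mathcal O(T)\ne\varnothing$. If $S$ is a backdoor set, choose $(b,b')$ so that $\sigma_T(b)+\sigma_T(b')\neq0$ for all these finitely many $T$.

Suppose $S$ is not a backdoor set. If $\mathcal O(T)$ is nonempty and differs from $\mathcal O(S)$, then (2) shows that $\sigma_T$ and $\sigma_S$ are linearly independent functions. Therefore
$$\Delta_T(b,b')=\sigma_T(b)\sigma_S(b')-\sigma_S(b)\sigma_T(b')$$
is not identically zero. Choose $(b,b')$ so that $\sigma_S(b')$ and all these $\Delta_T$ are nonzero. Multiply the coefficients into $Y$ in the second model by $-\sigma_S(b)/\sigma_S(b')$.

In the juxtaposed model, the conditional covariance given any $T$ is $\Delta_T/\sigma_S(b')$. By (1) and rationality, it vanishes if $\mathcal O(T)$ is empty or equals $\mathcal O(S)$. By our choice it is nonzero otherwise. ∎

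Expansions like (1) are familiar in Gaussian graphical models; see Malioutov, Johnson and Willsky (2006) and, for expansions without cancellation, Draisma, Sullivant and Talaska (2013). The point here is that vector covariates make the weights of the walks entirely free. With scalar covariates they are tied together as products of edge coefficients.

## 5. The sets that can be minimally sufficient

We can now state the main result.

**Proposition 3.** *For every diagram and every $S\subseteq V$, the following are equivalent.*

(i) *$S$ is irreducible and no proper subset of $S$ is a backdoor set.*

(ii) *$S$ is minimally sufficient in some model.*

(iii) *$S$ is minimally sufficient in some normal model with bivariate covariates.*

(iv) *$S$ is minimally $\varepsilon$-sufficient in some model, for some $\varepsilon\ge0$.*

(v) *For every sufficiently small $\varepsilon>0$, $S$ is minimally $\varepsilon$-sufficient throughout a nonempty open set of normal models with bivariate covariates.*

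*Proof.* Each of (ii), (iii) and (v) implies (iv), and (iii) implies (ii).

Assume (iv). A backdoor set is $\varepsilon$-sufficient, so it cannot be a proper subset of $S$. By Proposition 1(a), deleting a removable member would preserve $\varepsilon$-sufficiency, so there is no such member. This gives (i).

Assume (i), and take the model of Proposition 2(b), in which $S$ is sufficient. If $T\subsetneq S$, then $\mathcal O(T)\neq\varnothing$ by assumption, and $\mathcal O(T)\ne\mathcal O(S)$ by Proposition 1(b). So $T$ is not sufficient. This gives (iii).

Finally, assume (iii). In that model, let $\varepsilon>0$ be smaller than $I(Y_a;A\mid T)$ for every $T\subsetneq S$. To obtain (v), it suffices to show that $I(Y_a;A\mid T)$ is continuous in $B$ for every $T$.

This quantity is the difference between the conditional entropies of $A$ given $Z=X_T$ and given $Z=(X_T,X_Y)$. Each has the form $E[h\{\Phi(\gamma\xi)\}]$, where $h$ is the binary entropy function, $\xi$ is standard normal with distribution function $\Phi$, and
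$$\gamma^2=\operatorname{Var}\{E(X_A\mid Z)\}/\operatorname{Var}(X_A\mid Z).$$
Since $\gamma$ is continuous in $B$, bounded convergence completes the proof. ∎

Condition (i) is easy to check. An irreducible backdoor set is a minimal backdoor set, by Proposition 1(b). By (F2), $S$ contains a backdoor set exactly when $S\cap\mathcal A$ is one. So (i) holds if and only if $S$ is irreducible and either $S$ is a backdoor set or $S\cap\mathcal A$ is not. This takes a fixed number of graph searches, each linear in the size of the diagram [Shachter (1998)].

Exact sufficiency of a set that leaves a backdoor path open requires an equation among the parameters. Statement (v) shows that this requirement disappears once a small amount of residual confounding is tolerated. Statement (iv) shows that no choice of tolerance admits any further sets.

The same construction tells us which subsets can be trusted when an investigator is willing to assume that $S$ is sufficient.

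**Proposition 4.** *Let $T\subseteq S$. Then $T$ is sufficient in every model on $G$ in which $S$ is sufficient if and only if $T$ is a backdoor set or can be obtained from $S$ by successively deleting removable members.*

*Proof.* The condition is sufficient by Proposition 1(a). Conversely, if the implication holds and $T$ is not a backdoor set, Proposition 2(b) forces $\mathcal O(T)=\mathcal O(S)$. If $T\ne S$, Proposition 1(b) supplies a removable member of $S\setminus T$. Deleting it leaves the open walks unchanged, so we may repeat the step until $T$ is reached. ∎

For a single covariate, Proposition 3 is especially simple. If some backdoor path is open without adjustment, any covariate marginally d-connected in $H$ to both $A$ and $Y$ can be a minimally sufficient set by itself.

For example, take the M-structure $A\leftarrow C_1\to C_3\leftarrow C_2\to Y$ and add a separate common cause $A\leftarrow U\to Y$. The collider $C_3$ can be a confounder. The variables $C_1$ and $C_2$, each of which blocks a backdoor path, never can. Indeed, an irreducible set containing $C_1$ would have to contain $C_3$, which $C_1$ then separates from $A$. The argument for $C_2$ is symmetric.

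The next example shows that faithfulness for the variables on the diagram, the notion used by VanderWeele and Shpitser, does not restore their graphical conclusions.

**Proposition 5.** *There is a model, faithful to its diagram and with a strictly positive density, in which a confounder lies on no backdoor path and is an ancestor of neither $A$ nor $Y$.*

*Proof.* Take the edges $U\to C$, $U\to A$, $U\to Y$ and $A\to Y$. Let $U=(U_1,U_2)$, and put
$$C=U_1+\epsilon_C,\qquad A=1(U_1+U_2+\epsilon_A>0),\qquad Y=A+2U_1-U_2+\epsilon_Y,$$
where $U_1$, $U_2$ and the errors are independent standard normal variables. Then
$$\sigma_\varnothing=2-1=1,\qquad \sigma_{\{C\}}=2\cdot\tfrac12-1=0.$$
So $\{C\}$ is minimally sufficient. Faithfulness is verified in the Appendix. ∎

If $U$ were scalar in a normal model on this diagram, $\sigma_{\{C\}}$ would be a positive multiple of $\sigma_\varnothing$, and $\{C\}$ could not be minimally sufficient. The dimension two in Proposition 3(iii) is therefore best possible.

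With $n$ proxies $C_1,\dots,C_n$, each having $U$ as its only neighbor, much more can happen. For any set $J$ of proxies, some walk from $A$ to $Y$ is open given $T$ exactly when $U\notin T$ and $J\subseteq T$. The functions $1(J\subseteq T)$ span all functions on sets of proxies. By Proposition 2(a), any collection of nonempty sets of proxies, none containing another, forms together with $\{U\}$ the full list of minimally sufficient sets in some model. Yet $\{U\}$ is the only minimal backdoor set.

## 6. Expanded diagrams and further results

One might avoid these examples by reading the definition graphically. Call a member of a minimal backdoor set a *structural confounder*. We now ask which covariates acquire this status when the mechanisms on the diagram are drawn in more detail.

**Definition 2.** Let $G'$ be a diagram on the nodes of $G$ and some new pre-exposure covariates. Call a directed path in $G'$ *hidden* if all its intermediate nodes, if any, are new. Then $G'$ is a *refinement* of $G$ if

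1. $u\to v$ is an edge of $G$ exactly when $G'$ has a hidden path from $u$ to $v$, for all old nodes $u,v$; and
2. no new node has hidden paths to two different old nodes.

Thus $G$ is the latent projection of $G'$ [Pearl (2009)] and omits no common cause. Every model on $G'$ yields a model on $G$ by substitution.

**Proposition 6.** *A covariate $C\in V$ is a structural confounder on some refinement of $G$ if and only if it lies on a path from $A$ to $Y$ in the ancestral moral graph $M$. A single refinement serves for all such covariates.*

*Proof.* We use a familiar observation about undirected graphs. A member of a minimal separator of $A$ and $Y$ lies on a path between them. Conversely, an interior node $C$ of a *chordless* path between them belongs to a minimal separator. To see this, note that $C$ and the nodes off the path together form a separator, and every separating subset of it contains $C$.

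Suppose $C$ is a structural confounder on a refinement $G'$, with ancestral moral graph $M'$. By (F2), $C$ lies on a path from $A$ to $Y$ in $M'$. For a new node $x$ of $M'$, let $\rho(x)$ be the unique old node to which it has a hidden path. For an old node, put $\rho(x)=x$. In both cases $\rho(x)\in\mathcal A$.

Consider the family of any node $x$ of $M'$. Each new member $w$ has $\rho(w)=\rho(x)$, and each old member belongs to the family of $\rho(x)$ in $H$.

Let $u,u'$ be successive old nodes on the path. Each edge between them comes from the family of some $x$, and consecutive edges share a new node. All these $x$ therefore have the same image under $\rho$. Hence $u$ and $u'$ lie in one family of $H$ and are adjacent in $M$. Deleting the new nodes from the path leaves a path in $M$ through $C$.

For the converse, construct a refinement $G^*$ by doing the following for each $v\in\mathcal A$.

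- For each covariate parent $u$ of $v$ in $G$, replace $u\to v$ by $u\to d_{uv}\to v$.
- For each unordered pair $u,u'$ of distinct covariate parents of $v$ in $G$, add three new nodes $p,p',q$, with edges $u\to p\to q\leftarrow p'\leftarrow u'$ and $q\to v$.

Let $\pi$ be a path from $A$ to $Y$ through $C$ in $M$. We may assume that the two neighbors of $C$ on $\pi$ are not both parents of $C$. If they are, follow a directed path from $C$ toward $A$ or $Y$ until it first meets $\pi$ again, and substitute it for the corresponding segment of $\pi$.

Now lift $\pi$ to the ancestral moral graph $M^*$ of $G^*$. Replace an edge that is an arrow $u\to v$ of $H$ by $u-d_{uv}-v$. Any other edge joins two parents $u,u'$ of some $v\in\mathcal A$, and we replace it by $u-p-p'-u'$.

In $M^*$, no two old nodes are adjacent. A node $p$ is adjacent only to its parent, its partner $p'$ and its child $q$. A node $d_{uv}$ is adjacent only to $u$, $v$ and the other parents of $v$. No node $q$ is on the lifted path. Its only chords are therefore the edges $d_{uv}-d_{u'v}$ where $\pi$ contains $u\to v\leftarrow u'$.

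In each such case $v\ne C$. Using the chord in place of $v$ in every case leaves a chordless path through $C$. So $C$ is a structural confounder on $G^*$. ∎

If some backdoor path is open without adjustment, this criterion admits *every* covariate parent of $A$ or $Y$. The reason is that such a parent, if absent from a given path in $M$, can be inserted next to the corresponding endpoint.

In particular, the criterion admits instruments that act directly on the exposure. On the diagram $Z\to A\leftarrow U\to Y$, Proposition 3 shows that $Z$ is a confounder in no model. Now refine it so that $U$ acts on $A$ through a recommendation $W$, with edges $Z\to W\leftarrow U$, $W\to A$ and $Z\to A$. Then $\{W,Z\}$ is a minimal backdoor set, although $Z$ is still an instrument. No cancellation is involved.

Finally, we return to the counterfactual definition, fix the model, and allow expansions that preserve the interventional distributions of the original variables. VanderWeele and Shpitser note that a measurement error can become a confounder when it and the mismeasured value together determine a true confounder. The next result shows that no deterministic relation is needed and that any nonconstant covariate can play this role.

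**Proposition 7.** *Consider a model in which each covariate has a finite range of at least two values and the distribution of $(V,A)$ is strictly positive. Let $S\ne\varnothing$, and suppose no subset of $S$, including $S$ itself, is sufficient. Then there is a model with one further binary covariate $W$ such that:*

(a) *the equations for $V$ and $Y$, and the conditional distribution of $A$ given $V$, are unchanged;*

(b) *the distribution of $(V,W,A)$ is strictly positive;*

(c) *$S\cup\{W\}$ is minimally sufficient.*

*Proof.* Let $e(v)=\operatorname{pr}(A=1\mid V=v)$. Since $V$ is sufficient and $S$ is not, there are an exposure level $a$, an event $F$ determined by $Y_a$ and a value $s^*$ such that
$$\kappa=\operatorname{Cov}\{e(V),\operatorname{pr}(F\mid V)\mid S=s^*\}\ne0.$$
Choose $\eta>0$ with $\eta<e(v)<1-\eta$ for all $v$. For a number $x\in(0,\eta)$ to be fixed below, put
$$(\alpha_0(s),\alpha_1(s))=\begin{cases}(x,\ 1-\eta),&s=s^*,\\ (\eta/2,\ 1-\eta/2),&s\ne s^*.\end{cases}$$

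Let the parents of $W$ be $S$ and the former parents of $A$. Let the parents of $A$ be $S\cup\{W\}$. Writing $s$ for the restriction of $v$ to $S$, set
$$\operatorname{pr}(W=1\mid v)=\frac{e(v)-\alpha_0(s)}{\alpha_1(s)-\alpha_0(s)},\qquad \operatorname{pr}(A=1\mid v,w)=\alpha_w(s).$$
These probabilities lie strictly between zero and one, and averaging over $W$ recovers $e(v)$. This proves (a) and (b).

The set $S\cup\{W\}$ consists of the parents of $A$, so it is sufficient. The distribution of $(V,A,Y_a)$ is unchanged, so subsets of $S$ remain insufficient. It remains to treat $T\cup\{W\}$ for $T\subsetneq S$.

Let $t^*$ be the restriction of $s^*$ to $T$, and consider the stratum $T=t^*$, $W=1$. Within it, both $S=s^*$ and $S\neq s^*$ have positive probability. The probability of exposure given $(V,Y_a)$ is $1-\eta$ on the first event and $1-\eta/2$ on the second. Independence of $A$ and $F$ in this stratum would therefore require
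$$\operatorname{pr}(F\mid S=s^*,W=1)=\operatorname{pr}(F\mid T=t^*,S\ne s^*,W=1). \tag{3}$$
The right side does not depend on $x$. The left side equals
$$\operatorname{pr}(F\mid S=s^*)+\frac{\kappa}{E\{e(V)\mid S=s^*\}-x},$$
which is strictly monotone in $x$. So for each $T$, equation (3) holds for at most one $x$. Any $x$ outside these finitely many values gives (c). ∎

The hypothesis on $S$ cannot be weakened, since a set with a sufficient subset is never a proper part of a minimally sufficient set. By (a), no experiment on the original variables distinguishes the two models. If $S$ consists of parents of $A$, the new diagram is a refinement. For any other member of $S$, the direct effect on $A$ and the effect through $W$ cancel, so the expanded model is unfaithful.

Suppose now that the unadjusted comparison in such a model is confounded, and let $C$ be any covariate. If $\{C\}$ is sufficient, then $C$ is already a confounder. If it is not, Proposition 7 makes it one. This applies even when $C$ is a coin toss independent of all the original variables.

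## 7. Concluding remarks

Membership in a minimally sufficient set identifies a variable that is needed in one way of removing confounding. We have determined how much this says about the variable's place on the diagram. On a fixed diagram, the possible sets are exactly the irreducible sets that do not properly contain a backdoor set. They need not consist of ancestors of the exposure or outcome, or of variables on backdoor paths. The graphical reading of the definition restores those conclusions, but refinement then extends it to every covariate on a path from $A$ to $Y$ in the ancestral moral graph. Under the counterfactual reading, in a confounded, strictly positive finite model, no nonconstant covariate is a nonconfounder on all expansions.

Proposition 3 leaves the ranges of the covariates unrestricted, and we have not determined the corresponding criterion for binary covariates. We have also verified faithfulness together with exact sufficiency only for the example of Proposition 5. Whether every set satisfying condition (i) can be minimally sufficient in a faithful model, when the edge $A\to Y$ is present, is not settled here.

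## Appendix

**Faithfulness in Proposition 5.** The only pairwise d-separations on the diagram are those of $C$ from $A$ or $Y$ by a set containing $U$. It suffices to verify dependence for every other pair and conditioning set. The density is positive and continuous, so it is enough to exhibit a nonconstant conditional mean or conditional odds.

Given $(A,U)$, the outcome is $N(A+2U_1-U_2,1)$. Given $(A,C)$, it is $N(A+C,4)$, because $\{C\}$ is sufficient. Also, $\operatorname{pr}(A=1\mid U)=\Phi(U_1+U_2)$ and $\operatorname{pr}(A=1\mid C)=\Phi(C/\sqrt{10})$. By Bayes' rule,
$$\operatorname{logit}\operatorname{pr}(A=1\mid U,Y)=\operatorname{logit}\Phi(U_1+U_2)+Y-2U_1+U_2-\tfrac12,$$
$$\operatorname{logit}\operatorname{pr}(A=1\mid C,Y)=\operatorname{logit}\Phi(C/\sqrt{10})+\tfrac14(Y-C)-\tfrac18.$$
The six pairs are now handled as follows.

- **$(U,C)$.** Given $U$ and any subset of $\{A,Y\}$, the mean of $C$ is $U_1$.
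- **$(U,A)$.** The odds of exposure vary with $U$, with or without conditioning on $Y$. Adding $C$ does not alter them.
- **$(U,Y)$.** Both $E(Y\mid U)$ and $E(Y\mid A,U)$ vary with $U$. Adding $C$ does not alter them.
- **$(A,Y)$.** The difference in mean outcome between exposure groups is $1$ given $U$, $C$ or both. It exceeds $1$ marginally, since $\sigma_\varnothing>0$.
- **$(C,A)$.** The odds of exposure vary with $C$ marginally. They also do so given $Y$, since $\operatorname{logit}\Phi$ is not linear.
- **$(C,Y)$.** Both $E(Y\mid C)=C+\Phi(C/\sqrt{10})$ and $E(Y\mid A,C)=A+C$ vary with $C$.
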